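\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sgn}{\mathrm{sign}}
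\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{The Computational Sample Complexity of Learning Margin Halfspaces with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning $\gamma$-margin halfspaces to excess error $\eps$ under Random Classification Noise of rate $\eta$. For constant $\eta$, the problem has sample complexity $\widetilde\Theta(1/(\gamma^2\eps))$, while the best efficient algorithms use $\widetilde O(1/(\gamma^2\eps^2))$ samples. Earlier evidence for a gap reached at most $1/(\gamma\eps^2)$, and only in restricted models of computation. We show that $1/(\gamma^2\eps^2)$ is the right rate.

For Statistical Query (SQ) algorithms making $q$ queries, we prove that the required oracle sample size is $\Theta\big((\eta+\eps)/(\gamma^2\eps^2\log q)\big)$. This holds with no further logarithmic factors when $\eps\geq\gamma^{O(1)}$ and $\poly(1/(\gamma\eps))\le q\le \exp(\gamma^{-2+\Omega(1)})$. We also prove a nearly tight bound for low-degree polynomial tests. Finally, for constant $\eta$ and polynomially related $\gamma$ and $\eps$, we show that \emph{every} polynomial-time learner needs $1/(\gamma^2\eps^{2-o(1)})$ samples, assuming that constant-noise Learning Parity with Noise in dimension $m$ is $2^{\omega(\sqrt m)}$-hard.
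\end{abstract}

\section{Introduction}

This paper is about the number of samples that an efficient algorithm needs in order to learn a linear classifier from randomly corrupted labels. The target is a halfspace $f(\x)=\sgn(\w^*\cdot\x)$, the examples are unit vectors, and each example is at distance at least $\gamma$ from the separating hyperplane. With clean labels, the Perceptron algorithm~\cite{Ros58} reaches error $\eps$ from $O(1/(\gamma^2\eps))$ samples, and unlimited computation does no better.

\paragraph{Learning Margin Halfspaces with RCN}
Under Random Classification Noise (RCN)~\cite{AL88}, every label is negated independently with probability $\eta<1/2$. For constant $\eta$, the statistical cost stays at $\widetilde\Theta(1/(\gamma^2\eps))$~\cite{MN06}. Polynomial-time learners have been known since~\cite{Byl94,BFKV98}. The most economical ones draw $\widetilde O(1/(\gamma^2\eps^2))$ samples~\cite{DDKWZ23a,KIT23}, a rate that was later extended to Massart noise~\cite{DZ24,CKST24}.

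Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ23a} gave evidence that the second factor of $1/\eps$ is the price of efficiency. For $\eta=1/3$, they proved a lower bound of roughly $1/(\gamma^{1/2}\eps^2)$ against Statistical Query (SQ) algorithms and low-degree polynomial tests. In~\cite{DDKWZ23b}, the same authors obtained a bound of roughly $\sqrt d/\eps^2$ for Gaussian examples in $\R^d$, and suggested an adaptation that gives $1/(\gamma\eps^2)$ in the margin setting. The best bound that we are aware of is accordingly $\Omega(1/(\gamma\eps^2)+1/(\gamma^2\eps))$, as recorded in~\cite{DZ24}. It leaves a factor of up to $1/\gamma$ unexplained, and it shows no computational barrier at all when $\eps\geq\gamma$. Two questions raised in~\cite{DDKWZ23a} therefore remain:
\begin{center}
\emph{What is the best dependence on the margin that an efficient learner can have?\\
Can the tradeoff be derived, for all efficient learners, from a standard hardness assumption?}
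\end{center}
We answer both. The rate $1/(\gamma^2\eps^2)$ cannot be improved polynomially in either parameter, and this follows from the subexponential hardness of Learning Parity with Noise (LPN).

\subsection{Our Results}

We work with the following formulation.

\begin{definition}[Learning Margin Halfspaces with RCN]\label{def:problem}
Let $\gamma,\eps\in(0,1/2)$ and $\eta\in[0,1/2)$. An instance is a distribution $\D$ on $\mathbb S^{d-1}\times\{\pm1\}$ for which there is a unit vector $\w^*$ with two properties. First, $|\w^*\cdot\x|\geq\gamma$ almost surely. Second, given $\x$, the label $y$ equals $f(\x)=\sgn(\w^*\cdot\x)$ with probability exactly $1-\eta$. A learner knows $\gamma,\eps,\eta$. On every instance it must output, with probability at least $2/3$, a hypothesis $h$ with $\err(h):=\pr_{\D}[h(\x)\neq y]\le\eta+\eps$.
\end{definition}

The hypothesis may be any $\{\pm1\}$-valued function, so our lower bounds cover improper learners. They also apply to Massart noise, which includes RCN as a special case.

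\paragraph{Statistical Query (SQ) Model}
An SQ algorithm~\cite{Kea98,FGRVX17} sees no samples. It adaptively requests expectations from an oracle whose errors are comparable to those of an average of $t$ samples. We use the same oracle as~\cite{DDKWZ23a}.

\begin{definition}[VSTAT Oracle]
Given $\psi:\mathbb S^{d-1}\times\{\pm1\}\to[-1,1]$, the oracle $\VSTAT(t)$ may return any number within $\max\{1/t,\sqrt{\Var_\D[\psi]/t}\}$ of $\E_\D[\psi]$.
\end{definition}

Every answer of $\VSTAT(1/\tau^2)$ is legal for the oracle $\mathrm{STAT}(\tau)$ with fixed tolerance $\tau\le1$. A lower bound on $t$ is therefore also a lower bound on $1/\tau^2$.

Our first result says that extra queries can replace a logarithmic amount of precision.

\begin{theorem}[SQ Upper Bound]\label{thm:upper-inf}
For $\poly(1/(\gamma\eps))\le q\le\exp(1/\gamma^2)$, there is a learner that makes at most $q$ queries to $\VSTAT(t)$, where $t=O\big((\eta+\eps)/(\gamma^2\eps^2\ln q)\big)$.
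\end{theorem}

The formal version is Theorem~\ref{thm:upper}. Our main unconditional result is that nothing more can be saved.

\begin{theorem}[Optimal SQ Lower Bound]\label{thm:sq-inf}
Let $d\geq1/\gamma^2$, $\gamma^{O(1)}\le\eps\le(1-2\eta)/8$ and $2\le q\le\exp(\gamma^{-2+\Omega(1)})$, with $\gamma$ sufficiently small. Every learner that makes at most $q$ queries to $\VSTAT(t)$ has
\[
t=\Omega\Big(\frac{\eta+\eps}{\gamma^2\eps^2\ln q}\Big).
\]
\end{theorem}

Theorem~\ref{thm:sq} gives the precise statement. It also covers smaller $\eps$, at the cost of a factor $\log^2(1/\eps)$. For comparison, take $\eta=1/3$ and $q=2^{\Theta(\gamma^{-c})}$. The bound of~\cite{DDKWZ23a} is then $\gamma^{c-1/2}/\eps^2$, the bound suggested in~\cite{DDKWZ23b} is about $\gamma^{c-1}/\eps^2$, and ours is $\gamma^{c-2}/\eps^2$.

The analogous improvement holds for low-degree tests. For constant $\eta>0$, a learner with $o\big(1/(\gamma^2\eps^2D\log^3(1/\eps))\big)$ samples would solve a testing problem that is hard for polynomials of degree $D$; see Theorem~\ref{thm:lowdeg}.

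\paragraph{Hardness for All Efficient Learners}
A lower bound for $\VSTAT$ can exceed the number of samples that efficient algorithms actually need, as happens for planted satisfiability~\cite{FPV18}. Our last result shows that this is not the case here, up to subpolynomial factors, under the following assumption.

In $\mathrm{LPN}_\nu(m)$, one is given independent pairs $(\br,\xi)\in\F_2^m\times\F_2$ with $\br$ uniform. The task is to distinguish two cases. In the first, $\xi=\br\cdot\bv+e$, where $\bv\in\F_2^m$ is a uniform secret shared by all pairs and $e$ is a fresh $\mathrm{Bernoulli}(\nu)$ bit. In the second, $\xi$ is uniform and independent of $\br$. The advantage of a distinguisher is the difference between its acceptance probabilities in the two cases.

\begin{assumption}[Subexponential LPN with Noise Rate $\nu$]\label{ass:lpn}
For every constant $C$ and all sufficiently large $m$, no circuit of size $2^{C\sqrt m}$ has advantage at least $1/4$ for $\mathrm{LPN}_\nu(m)$. The number of pairs is limited only by the size of the circuit.
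\end{assumption}

For constant $\nu$, this level of hardness was used by Yu and Zhang~\cite{YZ16} to build public-key encryption. The best known attacks take time $2^{\Theta(m/\log m)}$~\cite{BKW03}.

\begin{theorem}[Hardness from LPN]\label{thm:lpn-inf}
Fix $\eta\in(0,1/2)$, $c>0$ and $0<A_1\le A_2$. Suppose that Assumption~\ref{ass:lpn} holds for $\nu=\eta^2/(\eta^2+(1-\eta)^2)$. Then every learner that runs in time $\poly(d,1/\gamma,1/\eps)$ uses more than
\[
\frac1{\gamma^2\eps^{2-c}}
\]
samples in dimension $d=\lceil1/\gamma^2\rceil$, for all sufficiently small $\eps$ and all $\gamma\in[\eps^{A_2},\eps^{A_1}]$.
\end{theorem}

For $\eta=1/3$, the LPN noise rate is $\nu=1/5$. Throughout, the running time of a learner also bounds the time needed to evaluate its hypothesis at a point.

Cryptographic gaps between statistical and computational sample complexity were first proved for purpose-built classes~\cite{DGR99,Ser00}. For halfspaces over sparse vectors, a gap in the agnostic model follows from the hardness of refuting random formulas~\cite{DLS13}. More recently, the tradeoff under RCN has been studied for drifting targets~\cite{MCDD26} and contrasted with margin-dependent noise~\cite{MMV26}. We know of no earlier reduction-based tradeoff for halfspaces with RCN.

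\subsection{Our Techniques}

\paragraph{Upper Bound}
Random halfspaces are weak learners for a margin halfspace~\cite{Blu06}. We observe that a suitable mixture of $q^{\Omega(1)}$ of them has margin of order $\gamma\sqrt{\ln q}$ on almost all examples. We then run Hedge~\cite{FS97} over these features, with the leaky ReLU gradient of~\cite{DGT19,DDKWZ23a} as the payoff.

\paragraph{SQ Lower Bound}
The earlier proofs bound pairwise correlations between instances. Two random secrets of length $B$ have overlap about $B^{-1/2}$, and this leads to $t\approx\sqrt B/\eps^2$. We instead fix a query and bound the high moments of its expectation as a function of the secret, which gives $t\approx B/\eps^2$. This use of hypercontractivity is due to Feldman, Perkins and Vempala~\cite{FPV18}.

To get margin $B^{-1/2}$, we take an example to be a tuple of $k$ literals, written as a sparse vector as in~\cite{DLS13}. It is positive when the secret satisfies all its literals. Under the uniform distribution, making positives rare would force $k\approx\log(1/\eps)$ and cost a factor $k^2$. We avoid this loss by reweighting the tuples in a way that leaves their low-order marginals uniform.

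\paragraph{Reduction from LPN}
The conjunction of $k$ signs is the average of their $2^k$ parities. Suppose that each tuple is labeled with a noisy parity of a random, \emph{undisclosed} subset of its literals. The label is then a fair coin unless all literals are true, in which case it is biased. Rejection sampling turns this into exact RCN.

We spread an LPN secret over the $k$ positions with Shamir's scheme~\cite{Sha79}. One LPN sample then yields a noisy parity for any subset that is not too small. This step is related in spirit to the reductions from dense to sparse LPN in~\cite{BBTV25}. We cannot produce the small parities, so we replace them by coin flips. Each has weight $2^{-k}\approx\eps$ and there are only $2^{o(k)}$ of them, so the replacement is statistically invisible with $\eps^{-2+o(1)}$ samples.

This accounts for the dependence on $\eps$, on instances with margin $\eps^{o(1)}$. The dependence on $\gamma$ comes from a direct sum. Placing $M$ independent instances on disjoint coordinates divides the margin by $\sqrt M$, while each instance receives only a $1/M$ fraction of the samples.

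\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\ind\{\cdot\}$ for indicators, and $\sgn(0)=1$. Throughout, $\beta=1-2\eta$, so that
\begin{equation}\label{eq:excess}
\err(h)=\eta+\beta\,\pr[h(\x)\neq f(\x)].
\end{equation}
For $S\subseteq[k]$ and $z\in\{\pm1\}^k$, let $\chi_S(z)=\prod_{a\in S}z_a$. The Fourier expansion of a function $G$ on the cube is $\sum_S\widehat G(S)\chi_S$. The all-ones vector is $\mathbf 1$. We set $\|\psi\|_P=\E_P[\psi^2]^{1/2}$ for a distribution $P$. For a function $\Psi$ of a uniformly random secret $s$, we set $\|\Psi\|_r=\E_s[|\Psi(s)|^r]^{1/r}$.

\section{An SQ Learning Algorithm with Optimal Precision}\label{sec:upper}

Here we prove Theorem~\ref{thm:upper-inf}. Given a query budget $16\le q\le\exp(1/\gamma^2)$, set
\[
K=\frac{\ln q}2,\qquad \Gamma=\frac{\gamma\sqrt K}2,\qquad
J=\Big\lceil e^K\Big(\frac{80}{\Gamma\eps}\Big)^2\Big\rceil,\qquad
T=\Big\lceil\frac{2^{10}\ln J}{(\Gamma\eps)^2}\Big\rceil,\qquad
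t=\frac{2^{11}(\eta+\eps)}{(\Gamma\eps)^2}.
\]
Note that $\gamma/2\le\Gamma\le1/2$.

\paragraph{Random features.}
Draw $\ba_1,\dots,\ba_J$ independently from $\mathcal N(0,I_d)$, and let $\phi_i(\x)=\sgn(\ba_i\cdot\x)$. The next lemma is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:features}
With probability at least $9/10$, there is a probability vector $\bv^*\in\R^J$ such that every set $E$ with $\pr[\x\in E]\geq\eps/2$ satisfies
\[
\E\Big[\ind\{\x\in E\}\,f(\x)\sum_i v^*_i\phi_i(\x)\Big]\geq\frac\Gamma4\,\pr[\x\in E].
\]
\end{lemma}

We combine the features using the standard regret bound for exponential weights.

\begin{fact}[\cite{FS97}; {\cite[Theorem 2.2]{CL06}}]\label{fact:hedge}
Let $\widehat\g^1,\dots,\widehat\g^T\in[-1,1]^J$ be arbitrary. Let $\bv^\tau$ be the probability vector with $v_i^\tau\propto\exp\big(\sqrt{2\ln J/T}\,\sum_{\tau'<\tau}\widehat g_i^{\tau'}\big)$. Then $\sum_{\tau\le T}(\bv^*-\bv^\tau)\cdot\widehat\g^\tau\le\sqrt{2T\ln J}$ for every probability vector $\bv^*$.
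\end{fact}

\paragraph{The algorithm.}
For $\tau=1,\dots,T$, do the following.
\begin{enumerate}
\item With $\bv^\tau$ as in Fact~\ref{fact:hedge}, let $h_\tau=\sgn(\sum_iv_i^\tau\phi_i)$.
\item Query $\ind\{h_\tau(\x)\neq y\}$. If the answer is at most $\eta+3\eps/4$, output $h_\tau$ and stop.
\item For each $i\in[J]$, query $\frac12(y-\beta h_\tau(\x))\phi_i(\x)$. Let $\widehat g_i^\tau$ be the answer, clipped to $[-1,1]$.
\end{enumerate}
Write $\eps_\tau=\err(h_\tau)-\eta$ and $\bar\eps_\tau=\max\{\eps_\tau,\eps/2\}$.

\begin{claim}\label{clm:accuracy}
Every answer of $\VSTAT(t)$ in round $\tau$ has error at most $\Gamma\bar\eps_\tau/16$.
\end{claim}
\begin{proof}
The quantity $\frac12|y-\beta h_\tau(\x)|$ equals $\eta$ if $y=h_\tau(\x)$, and is at most $1$ otherwise. Hence each query of the round has second moment at most $\eta^2+\err(h_\tau)\le2\eta+\eps_\tau$. Moreover,
\[
\frac{2\eta+\eps_\tau}{\bar\eps_\tau^2}\le\frac{8\eta}{\eps^2}+\frac2\eps\le\frac{8(\eta+\eps)}{\eps^2}.
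\]
Therefore $\sqrt{(2\eta+\eps_\tau)/t}\le\Gamma\bar\eps_\tau/16$. Also $1/t\le2^{-11}\Gamma^2\eps\le\Gamma\bar\eps_\tau/16$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds whenever $(\gamma\eps)^{-C}\le q\le\exp(1/\gamma^2)$. The algorithm above makes at most $q$ queries to $\VSTAT\big(2^{14}(\eta+\eps)/(\gamma^2\eps^2\ln q)\big)$, and with probability at least $9/10$ it outputs a hypothesis of error at most $\eta+\eps$.
\end{theorem}
\begin{proof}
The oracle parameter in the statement equals $t$. Since $K\le1/\gamma^2$, the number of queries is at most $T(J+1)\le\sqrt q\,(\gamma\eps)^{-O(1)}$, which is at most $q$ for large $C$. By Claim~\ref{clm:accuracy}, Step 2 stops if $\eps_\tau<\eps/2$ and does not stop if $\eps_\tau>\eps$. It remains to show that the algorithm stops when the event of Lemma~\ref{lem:features} holds.

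Suppose it does not. Then $\eps_\tau\geq\eps/2$ in all $T$ rounds. Since $\E[y\mid\x]=\beta f(\x)$, the true values of the queries in Step 3 are
\[
g_i^\tau=\beta\,\E[\ind\{h_\tau\neq f\}\,f\phi_i].
\]
Where $h_\tau\neq f$, we have $f\sum_iv_i^\tau\phi_i\le0$, so $\bv^\tau\cdot\g^\tau\le0$. Lemma~\ref{lem:features} and \eqref{eq:excess} give $\bv^*\cdot\g^\tau\geq\Gamma\eps_\tau/4$. By Claim~\ref{clm:accuracy},
\[
(\bv^*-\bv^\tau)\cdot\widehat\g^\tau\geq\frac{\Gamma\eps_\tau}4-2\cdot\frac{\Gamma\eps_\tau}{16}\geq\frac{\Gamma\eps}{16}.
\]
Fact~\ref{fact:hedge} now yields $T\le2^9\ln J/(\Gamma\eps)^2$, contrary to the choice of $T$.
\end{proof}

\section{Optimal SQ Lower Bound for Learning Margin Halfspaces with RCN}\label{sec:sq}

This section proves the following form of Theorem~\ref{thm:sq-inf}.

\begin{theorem}[Main SQ Lower Bound]\label{thm:sq}
Let $\eta\in[0,1/2)$, $0<\eps\le\beta/8$, $d\geq1/\gamma^2$ and $q\geq2$, and put $L=\log_2(1/\eps)$. Suppose that a (possibly randomized) learner makes at most $q$ queries to $\VSTAT(t)$.
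\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ such that, if $\ln q\le c/(\gamma L)^2$, then
\[
t\geq\frac{c\,(\eta+\eps)}{\gamma^2\eps^2L^2\ln q}.
\]
\item[(ii)] For all $A\geq1$ and $\alpha\in(0,2)$ there is $c'=c'(A,\alpha)>0$ such that, if $\gamma\le c'$, $\eps\geq\gamma^A$ and $\ln q\le\gamma^{\alpha-2}$, then
\[
t\geq\frac{c'\,(\eta+\eps)}{\gamma^2\eps^2\ln q}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sq}}\label{ssec:sq-proof}

\paragraph{Tuples and secrets.}
All our lower bounds use the same family of targets. For positive integers $k$ and $B$, let $X=([B]\times\{\pm1\})^k$, and let $\U$ be the uniform distribution on $X$. We write a tuple $u\in X$ as $((i_1,\sigma_1),\dots,(i_k,\sigma_k))$. A secret is a table $s\in\{\pm1\}^{k\times B}$. Define
\[
z_s(u)=(\sigma_as_{a,i_a})_{a\in[k]}\in\{\pm1\}^k,\qquad F_s(u)=\ind\{z_s(u)=\mathbf 1\}.
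\]
For each $s$, the vector $z_s(u)$ is uniform when $u\sim\U$. We will repeatedly use the function
\begin{equation}\label{eq:delta}
\delta(z):=2^k\,\ind\{z=\mathbf 1\}=\sum_{S\subseteq[k]}\chi_S(z).
\end{equation}
The next claim, proved in Appendix~\ref{app:omitted}, realizes $M$ such targets as a single margin halfspace. In this section $M=1$.

\begin{claim}[Embedding]\label{clm:embed}
Suppose that $9k^2MB\gamma^2\le1$ and $d\geq1/\gamma^2$. There is an explicit injection $\x:[M]\times X\to\mathbb S^{d-1}$, with rational coordinates, that has the following property. For all secrets $s^1,\dots,s^M$, some unit vector $\w^*$ satisfies $\w^*\cdot\x(\ell,u)\geq\gamma$ when $F_{s^\ell}(u)=1$, and $\w^*\cdot\x(\ell,u)\le-\gamma$ when $F_{s^\ell}(u)=0$.
\end{claim}

The injection does not depend on the secrets, so we identify $u$ with $\x(1,u)$. Our main tool says that a fixed function of $u$ is nearly uncorrelated with a mean-zero function of $z_s(u)$, for all but a few secrets. We prove it in Section~\ref{ssec:moment}.

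\begin{lemma}[Moment Bound]\label{lem:moment}
Let $\psi:X\to\R$ and $G:\{\pm1\}^k\to\R$, and put $\Psi(s)=\E_{u\sim\U}[\psi(u)G(z_s(u))]$. For every $r\geq2$,
\[
\|\Psi\|_r\le\|\psi\|_\U\cdot\max_{S\subseteq[k]}|\widehat G(S)|\Big(\frac{r-1}B\Big)^{|S|/2}.
\]
\end{lemma}

\paragraph{The hard instances.}
Let $p$ be the power of two in $[4\eps/\beta,8\eps/\beta)$. Since $\eps\le\beta/8$, we have $p\le1/2$. Let $1\le j\le k\le\log_2(1/p)$ be integers, and set
\[
B=\Big\lfloor\frac1{9k^2\gamma^2}\Big\rfloor,\qquad r=\ln(20q),\qquad\rho=\sqrt{r/B},\qquad\kappa=1-2^kp\in[0,1].
\]
At the end of the proof we will choose $j$ and $k$ so that
\begin{equation}\label{eq:conditions}
B\geq\max\{r,2560\}\qquad\text{and}\qquad\kappa\rho^{j-1}\le\eps.
\end{equation}
Let $\varphi=\binom kj^{-1}\sum_{|S|=j}\chi_S$ and $\mu=1-\kappa\varphi$. The function $\mu$ is nonnegative, has mean one, and satisfies $\mu(\mathbf 1)=2^kp$.

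To sample from $\D_s$, draw $u$ with probability $\U(u)\mu(z_s(u))$, label it $2F_s(u)-1$, and negate the label with probability $\eta$. By Claim~\ref{clm:embed}, this is an instance in the sense of Definition~\ref{def:problem}. Its positive region has mass $p$.

Put $\eta_{+1}=\eta$, $\eta_{-1}=1-\eta$ and $\pi_y=\eta_y+y\beta p$. With $z=z_s(u)$, we have
\[
\D_s(u,y)=\U(u)\big(\eta_y\mu(z)+y\beta p\,\delta(z)\big).
\]
The reference distribution is $\D_0(u,y)=\U(u)\pi_y$. Note that $\eta+\eps\le\pi_{+1}\le1/2\le\pi_{-1}$. For $\psi:X\times\{\pm1\}\to\R$, let $\Delta_\psi(s)=\E_{\D_s}[\psi]-\E_{\D_0}[\psi]$.

\begin{claim}\label{clm:tail}
Let $\Lambda=19e\,\eps\rho/\sqrt{\eta+\eps}$. For every $\psi$, we have $\pr_s\big[|\Delta_\psi(s)|>\Lambda\|\psi\|_{\D_0}\big]\le1/(20q)$.
\end{claim}
\begin{proof}
We can write $\Delta_\psi(s)=\sum_y\E_\U[\psi(u,y)G_y(z_s(u))]$, where $G_y=-\kappa\eta_y\varphi+y\beta p(\delta-1)$. The function $G_y$ has mean zero, and $\rho\le1$. By \eqref{eq:delta}, \eqref{eq:conditions} and $\beta p\le8\eps$,
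\[
\max_S|\widehat{G_y}(S)|\,\rho^{|S|}\le\kappa\eta_y\rho^j+\beta p\rho\le(\eta_y+8)\eps\rho.
\]
Also $\|\psi(\cdot,y)\|_\U\le\|\psi\|_{\D_0}/\sqrt{\pi_y}\le\|\psi\|_{\D_0}/\sqrt{\eta+\eps}$. Applying Lemma~\ref{lem:moment} to each $y$ and adding the two bounds gives $\|\Delta_\psi\|_r\le(\Lambda/e)\|\psi\|_{\D_0}$. Markov's inequality for $|\Delta_\psi|^r$ bounds the probability by $e^{-r}=1/(20q)$.
\end{proof}

The tolerance of the oracle depends on the variance under $\D_s$. We compare it with the variance under $\D_0$ by applying the same claim to the square of the query.

\begin{claim}\label{clm:legal}
Let $t\le1/(4\Lambda^2)$, and let $\psi$ take values in $[-1,1]$. With probability at least $1-1/(10q)$ over $s$, the number $\E_{\D_0}[\psi]$ is a legal answer of $\VSTAT(t)$ to $\psi$ on $\D_s$.
\end{claim}
\begin{proof}
Let $\bar\psi=\psi-\E_{\D_0}[\psi]$ and $v=\|\bar\psi\|_{\D_0}^2\le1$. Since $|\bar\psi|\le2$, we have $\|\bar\psi^2\|_{\D_0}\le2\sqrt v$. Apply Claim~\ref{clm:tail} to $\bar\psi$ and to $\bar\psi^2$. With the stated probability,
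\[
|\Delta_\psi(s)|\le\Lambda\sqrt v\qquad\text{and}\qquad\E_{\D_s}[\bar\psi^2]\geq v-2\Lambda\sqrt v.
\]
If $\sqrt v<4\Lambda$, then $|\Delta_\psi(s)|\le4\Lambda^2\le1/t$. Otherwise $\Lambda\le\sqrt v/4\le1/4$, and
\[
\Var_{\D_s}[\psi]=\E_{\D_s}[\bar\psi^2]-\Delta_\psi(s)^2\geq v-v/2-v/16\geq v/4.
\]
In this case $|\Delta_\psi(s)|\le2\Lambda\sqrt{\Var_{\D_s}[\psi]}\le\sqrt{\Var_{\D_s}[\psi]/t}$.
\end{proof}

\begin{claim}\label{clm:output}
A fixed hypothesis $h$ has error at most $\eta+\eps$ on $\D_s$ for at most a $1/10$ fraction of the secrets.
\end{claim}
\begin{proof}
Let $H=\ind\{h=1\}$ and $Z(s)=\E_\U[H(u)(\delta-\mu)(z_s(u))]$. The Fourier coefficients of $\delta-\mu$ are at most $2$ in absolute value, and the constant one vanishes. Lemma~\ref{lem:moment}, for the second moment, gives $\E_s[Z^2]\le4/B$.

Suppose that $h$ has error at most $\eta+\eps$ on $\D_s$. By \eqref{eq:excess}, $\pr_{\D_s}[H\neq F_s]\le\eps/\beta\le p/4$. Hence
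\[
\E_\U[H\,\delta(z_s)]=\frac{\pr_{\D_s}[H=F_s=1]}p\geq\frac34,\qquad
\E_\U[H\,\mu(z_s)]=\pr_{\D_s}[H=1]\le\frac{5p}4\le\frac58.
\]
So $Z(s)\geq1/8$. This event has probability at most $256/B\le1/10$.
\end{proof}

\paragraph{Concluding the proof.}
Suppose that $t\le1/(4\Lambda^2)$. Draw $s$ uniformly. Let the oracle answer $\E_{\D_0}[\psi]$ whenever this is legal, and $\E_{\D_s}[\psi]$ otherwise.

Fix the random bits of the learner, and consider the run in which every answer is the expectation under $\D_0$. Its queries and its output do not depend on $s$. By Claim~\ref{clm:legal} and a union bound, the actual run coincides with this one with probability at least $9/10$. By Claim~\ref{clm:output}, the learner therefore succeeds with probability at most $1/5$. Averaging over the random bits, we obtain a contradiction. Consequently,
\begin{equation}\label{eq:sq-core}
t>\frac1{4\Lambda^2}=\Omega\Big(\frac{(\eta+\eps)B}{\eps^2r}\Big)=\Omega\Big(\frac{\eta+\eps}{k^2\gamma^2\eps^2\ln q}\Big),
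\end{equation}
where we used $r\le6\ln q$ and $B\geq1/(18k^2\gamma^2)$. It remains to satisfy \eqref{eq:conditions}.

For part (i), take $j=1$ and $k=\log_2(1/p)\le L$. Then $\kappa=0$. If $c$ is small enough, the hypothesis $\ln2\le\ln q\le c/(\gamma L)^2$ gives $B\geq\max\{r,2560\}$.

For part (ii), let $j_0=1+\lceil4A/\alpha\rceil$, and take $k=\min\{2j_0,\log_2(1/p)\}$ and $j=\min\{j_0,k\}$. Now $k$ is bounded in terms of $A$ and $\alpha$. So for small enough $\gamma$, we have $B\geq2560$ and $r/B\le\gamma^{\alpha/2}$. If $k=\log_2(1/p)$, then $\kappa=0$. Otherwise $j=j_0$, and $\rho^{j-1}\le\gamma^{\alpha(j_0-1)/4}\le\gamma^A\le\eps$.

In both parts, \eqref{eq:sq-core} is the claimed bound.\qed

\subsection{Proof of Lemma~\ref{lem:moment}}\label{ssec:moment}

We use the $(2,r)$-hypercontractive inequality in the following form.

\begin{fact}[\cite{Bon70}; see {\cite[Chapters 9--10]{OD14}}]\label{fact:hyper}
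For every real function $\Psi$ on a Boolean cube and every $r\geq2$, we have $\|\Psi\|_r^2\le\sum_W(r-1)^{|W|}\widehat\Psi(W)^2$.
\end{fact}

For $S\subseteq[k]$ and $I\in[B]^S$, define
\[
\omega_{S,I}(u)=B^{|S|/2}\prod_{a\in S}\sigma_a\ind\{i_a=I_a\},\qquad s_{S,I}=\prod_{a\in S}s_{a,I_a}.
\]
The functions $\omega_{S,I}$ are orthonormal under $\U$. Indeed, each has norm one. If $S\neq S'$, some sign $\sigma_a$ occurs exactly once in $\omega_{S,I}\omega_{S',I'}$. If $S=S'$ and $I\neq I'$, the supports are disjoint.

Since $\chi_S(z_s(u))=B^{-|S|/2}\sum_I\omega_{S,I}(u)s_{S,I}$, we have
\[
\Psi(s)=\sum_{S,I}\widehat G(S)B^{-|S|/2}\,\E_\U[\psi\,\omega_{S,I}]\,s_{S,I}.
\]
The $s_{S,I}$ are distinct multilinear monomials, of degree $|S|$, in the entries of $s$. So this is the Fourier expansion of $\Psi$, and Fact~\ref{fact:hyper} gives
\[
\|\Psi\|_r^2\le\sum_{S,I}\Big(\frac{r-1}B\Big)^{|S|}\widehat G(S)^2\,\E_\U[\psi\,\omega_{S,I}]^2.
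\]
By Bessel's inequality, $\sum_{S,I}\E_\U[\psi\,\omega_{S,I}]^2\le\|\psi\|_\U^2$. The lemma follows.\qed

\section{Sample Lower Bound for All Efficient Learners from LPN}\label{sec:lpn}

In this section $\eta\in(0,1/2)$ is a constant, and
\[
\nu=\frac{\eta^2}{\eta^2+(1-\eta)^2},\qquad\lambda=1-2\nu\in(0,1).
\]
We derive Theorem~\ref{thm:lpn-inf} from the following unconditional reduction.

\begin{theorem}[Reduction from LPN]\label{thm:reduction}
There is $c_\eta>0$ for which the following holds. Let $j,k,b$ be positive integers with $j\le k\le2^b$, and let $V=\sum_{i<j}\binom ki$. Assume that
\[
V\le c_\eta2^k,\qquad\eps\le\beta\eta2^{-k}/20,\qquad9k^22^b\gamma^2\le1.
\]
Suppose that a learner in dimension $\lceil1/\gamma^2\rceil$ runs in time $T$ and uses
\[
n\le\frac{c_\eta\,4^k}{\gamma^2\,k^2\,2^b\,V}
\]
samples. Then $\mathrm{LPN}_\nu(jb)$ has a distinguisher with advantage at least $1/4$ and running time $\poly(T,1/\gamma,1/\eps)$.
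\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:reduction} and~\ref{thm:lpn-inf}}

The reduction passes through a testing problem on the tuples of Section~\ref{ssec:sq-proof}.

\begin{definition}[Hidden Conjunction Problem]\label{def:hc}
Let $P_0$ be the uniform distribution on $X\times\{\pm1\}$. Let $P_s$ be the distribution with $u\sim\U$ and $\E[y\mid u]=\lambda F_s(u)$. The problem $\mathrm{HC}(k,B)$ is to distinguish i.i.d.\ samples of $P_0$ (the null case) from i.i.d.\ samples of $P_s$, for a uniformly random secret $s$ (the planted case).
\end{definition}

The first lemma turns a learner into a tester that needs about $M$ times fewer samples.

\begin{lemma}[Direct Sum]\label{lem:sum}
There is a constant $C_\eta$ for which the following holds. Let $9k^2MB\gamma^2\le1$ and $\eps\le\beta\eta2^{-k}/20$. A learner in dimension $\lceil1/\gamma^2\rceil$ with $n$ samples and time $T$ yields a tester for $\mathrm{HC}(k,B)$ with $N\le C_\eta(n/M+2^k)$ samples and time $\poly(T,1/\gamma,1/\eps)$. The tester accepts with probability at least $1/2$ in the planted case, and at most $1/100$ in the null case.
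\end{lemma}

The second lemma produces the input of this tester from LPN samples.

\begin{lemma}[Simulation]\label{lem:sim}
Let $j\le k\le B=2^b$ and $V=\sum_{i<j}\binom ki$. There is a randomized $\poly(N,B)$-time map from $N$ samples of $\mathrm{LPN}_\nu(jb)$ to $N$ elements of $X\times\{\pm1\}$ with two properties. On uniform input, the output has law $P_0^{\otimes N}$. On input with a secret, the law of the output is within total variation distance
\[
\sqrt{\frac{NV4^{-k}}{2(1-\lambda^2)}}
\]
of the planted case of $\mathrm{HC}(k,B)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $B=2^b$ and $M=\lfloor1/(9k^2B\gamma^2)\rfloor\geq1/(18k^2B\gamma^2)$. The hypotheses give $n/M\le18c_\eta4^k/V$ and $2^k\le c_\eta4^k/V$. So the tester of Lemma~\ref{lem:sum} uses $N\le19C_\eta c_\eta4^k/V$ samples. For small enough $c_\eta$, the distance in Lemma~\ref{lem:sim} is at most $1/10$. Running the tester on the simulated samples gives advantage at least $1/2-1/10-1/100>1/4$.
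\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn-inf}]
Let $k=\lfloor\log_2(\beta\eta/(20\eps))\rfloor$, so that $2^k=\Theta(1/\eps)$. Let $\mathsf H$ be the binary entropy function. Choose a constant $0<\theta<\min\{A_1,1/4\}$ with $\theta+\mathsf H(\theta)<c$, and put $j=b=\lceil\theta k\rceil$. Then $V\le2^{\mathsf H(\theta)k}$ and $2^b\le2^{\theta k+1}$. For small enough $\eps$, the conditions on $j,k,b$ in Theorem~\ref{thm:reduction} hold, and
\[
\frac{c_\eta4^k}{\gamma^2k^22^bV}\geq\frac1{\gamma^2\eps^{2-c}}.
\]
A polynomial-time learner with at most $1/(\gamma^2\eps^{2-c})$ samples thus gives a distinguisher for $\mathrm{LPN}_\nu(m)$, where $m=jb\geq\theta^2k^2$. Since $\gamma\geq\eps^{A_2}$, its running time is $2^{O(k)}=2^{O(\sqrt m)}$. Hard-wiring the parameters and the best random bits gives a circuit of size $2^{O(\sqrt m)}$. As $m\to\infty$ when $\eps\to0$, Assumption~\ref{ass:lpn} rules this out for all small enough $\eps$.
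\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\paragraph{From $P_s$ to exact RCN.}
Consider the filter that keeps every sample with $y=-1$, and keeps a sample with $y=1$ with probability $\eta/(1-\eta)$. Let $Q_s$ be the law of a sample of $P_s$ conditioned on being kept.

Under $P_s$, the odds of $y=1$ given $u$ are $1$ if $F_s(u)=0$, and $(1-\nu)/\nu=((1-\eta)/\eta)^2$ if $F_s(u)=1$. Under $Q_s$ they become $\eta/(1-\eta)$ and $(1-\eta)/\eta$, respectively. So the labels of $Q_s$ are exactly $2F_s-1$ with RCN of rate $\eta$. Every sample is kept with probability at least $\eta$, and therefore
\begin{equation}\label{eq:dominate}
\pr_{Q_s}[u\in E]\geq\eta\,\U(E)\qquad\text{for all }E\subseteq X.
\end{equation}

\paragraph{The tester.}
Put $p=2^{-k}$, $N_1=\lceil100n/(\eta M)\rceil$ and $N_2=\lceil10^6/(\lambda^2p)\rceil$. The tester reads $N=N_1+N_2$ samples and proceeds as follows.
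\begin{enumerate}
\item Draw $\ell^*\in[M]$ uniformly, and draw independent uniform secrets $s^\ell$ for $\ell\neq\ell^*$.
\item Build $n$ examples $(\x(\ell,u),y)$, using the embedding of Claim~\ref{clm:embed}. For each one, draw $\ell\in[M]$ uniformly. If $\ell\neq\ell^*$, draw $(u,y)\sim Q_{s^\ell}$. If $\ell=\ell^*$, take the next of the first $N_1$ input samples that passes the filter. Reject if these samples run out.
\item Run the learner on the examples to get $h$, and let $H(u)=\ind\{h(\x(\ell^*,u))=1\}$. If the learner, or the evaluation of $h$ at this point, fails to finish in time $T$, set $H(u)=0$.
\item On the other $N_2$ input samples $(u,y)$, compute $Y=\sum yH(u)$ and $Z=\sum H(u)$. Accept if and only if $Y>10\sqrt Z$.
\end{enumerate}

\paragraph{The null case.}
Conditioned on $H$ and on the tuples in Step 4, $Y$ is a sum of $Z$ independent uniform signs. By Chebyshev's inequality, the tester accepts with probability at most $1/100$.

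\paragraph{The planted case.}
Let $s^{\ell^*}$ be the secret of the input. Suppose first that Step 2 has an unlimited supply of input samples. It consumes at most $n/(\eta M)$ of them in expectation. So imposing the limit $N_1$ changes the outcome with probability at most $1/100$.

The list $(s^1,\dots,s^M)$ is uniform and independent of $\ell^*$. Given this list and $\ell^*$, the examples are i.i.d., with $\ell$ uniform and $(u,y)\sim Q_{s^\ell}$. This law does not involve $\ell^*$. Hence $\ell^*$ is independent of $(s^1,\dots,s^M,h)$.

By Claim~\ref{clm:embed}, the law of the examples is an instance of Definition~\ref{def:problem}. So with probability at least $2/3$,
\[
\frac1M\sum_{\ell=1}^M\pr_{Q_{s^\ell}}\big[h(\x(\ell,u))\neq2F_{s^\ell}(u)-1\big]\le\frac\eps\beta.
\]
Given this event, the term with $\ell=\ell^*$ is at most $10\eps/\beta$ with probability at least $9/10$, by Markov's inequality. Write $F=F_{s^{\ell^*}}$. By \eqref{eq:dominate}, with overall probability at least $3/5$,
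\[
\pr_\U[H\neq F]\le\frac{10\eps}{\beta\eta}\le\frac p2.
\]
Fix such an $H$. A fresh input sample has $\E[yH(u)]=\lambda\E_\U[FH]\geq\lambda p/2$ and $\E[H(u)]\le3p/2$. Thus $\E[Y]\geq\lambda pN_2/2$ and $\Var[Y]\le\E[Z]\le3pN_2/2$.

By Chebyshev's inequality, $Y\geq\lambda pN_2/4$ except with probability $24/(\lambda^2pN_2)<1/100$. By Markov's inequality, $Z\le150pN_2$ except with probability $1/100$. Since $\lambda^2pN_2\geq10^6$, these two bounds imply $Y>10\sqrt Z$. The tester therefore accepts with probability at least $3/5-3/100>1/2$. The remaining slack covers the error from implementing its random choices with finitely many fair bits.\qed

\subsection{Proof of Lemma~\ref{lem:sim}}

\paragraph{Sharing the secret.}
Let $m=jb$. Identify $[B]$ with $\F_2^b$, and $\F_2^b$ with the field $\F_{2^b}$ through a fixed basis. View $\bv\in\F_2^m$ as the coefficient vector of a polynomial of degree less than $j$ over this field. Choose $k$ distinct field elements. Let $G_a\in\F_2^{b\times m}$ be the matrix of the $\F_2$-linear map that evaluates the polynomial at the $a$-th of them.

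If $|S|\geq j$, the map $\bv\mapsto(G_a\bv)_{a\in S}$ is injective. Its transpose
\begin{equation}\label{eq:transpose}
(i_a)_{a\in S}\longmapsto\sum_{a\in S}G_a^\top i_a
\end{equation}
is therefore onto $\F_2^m$.

\paragraph{The map.}
Draw one uniform table $s'\in\{\pm1\}^{k\times B}$. For each input pair $(\br,\xi)$, draw a fresh uniform subset $S\subseteq[k]$ and act as follows.
\begin{enumerate}
\item If $|S|<j$, output a sample of $P_0$.
\item If $|S|\geq j$, use Gaussian elimination to draw $(i_a)_{a\in S}$ uniformly from the preimage of $\br$ under \eqref{eq:transpose}. Draw the other $i_a$ and all signs $\sigma_a$ uniformly. Output $u=((i_a,\sigma_a))_{a\in[k]}$ with the label
\[
y=(-1)^\xi\prod_{a\in S}\sigma_as'_{a,i_a}.
\]
\end{enumerate}

\paragraph{Analysis.}
The vector $\br$ is uniform, and all fibers of \eqref{eq:transpose} have the same size. So $u\sim\U$ for every value of $S$, and in particular $u$ is independent of $S$. If $\xi$ is uniform and independent of $\br$, then $y$ is uniform and independent of $u$. The output is then exactly $P_0^{\otimes N}$.

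Now let $\xi=\br\cdot\bv+e$, and define
\[
s_{a,i}=s'_{a,i}\,(-1)^{i\cdot G_a\bv}.
\]
This table is uniform, because $s'$ is. Condition on $\bv$ and $s'$, so that the outputs are i.i.d. When $|S|\geq j$, we have $\br\cdot\bv=\sum_{a\in S}i_a\cdot G_a\bv$, and hence $y=(-1)^e\chi_S(z_s(u))$. Average over $e$ and $S$ and use \eqref{eq:delta}. The law $\widetilde P_s$ of one output satisfies
\[
\E[y\mid u]=\lambda2^{-k}\sum_{|S|\geq j}\chi_S(z_s(u))=\lambda\big(F_s(u)-R(u)\big),\qquad\text{where }R(u)=2^{-k}\sum_{|S|<j}\chi_S(z_s(u)).
\]
By Parseval's identity, $\E_\U[R^2]=V4^{-k}$. A random sign with mean $\theta'$ has $\chi^2$-divergence $(\theta'-\theta)^2/(1-\theta^2)$ from one with mean $\theta$. Thus
\[
\mathrm{KL}(\widetilde P_s\,\|\,P_s)\le\chi^2(\widetilde P_s\,\|\,P_s)=\E_\U\Big[\frac{\lambda^2R^2}{1-\lambda^2F_s}\Big]\le\frac{V4^{-k}}{1-\lambda^2}.
\]
The KL divergence adds over the $N$ samples, and Pinsker's inequality gives the stated distance for each $s$. Averaging over $s$ cannot increase it.\qed

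\section{Conclusions}

We determined the precision that SQ algorithms need to learn margin halfspaces with RCN, as a function of the margin, the accuracy, the noise rate and the number of queries. We also showed that, under subexponential LPN, the known learners with $\widetilde O(1/(\gamma^2\eps^2))$ samples are optimal up to a factor $\eps^{-o(1)}$ among all polynomial-time algorithms, for constant $\eta$ and polynomially related $\gamma$ and $\eps$. Some finer questions are left open. Our two SQ bounds differ by a factor $\log^2(1/\eps)$ when $\eps$ is superpolynomially smaller than $\gamma$. We also do not know whether the loss in the reduction can be made polylogarithmic, or whether polynomial hardness of LPN suffices.

\appendix

\section{Omitted Proofs from Sections~\ref{sec:upper} and~\ref{sec:sq}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:features}}

Let $W_i=\exp(\sqrt K\,\ba_i\cdot\w^*-K/2)$, the density of $\mathcal N(\sqrt K\w^*,I_d)$ with respect to $\mathcal N(0,I_d)$ at $\ba_i$. Then $\E[W_i]=1$ and $\E[W_i^2]=e^K$. Put
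\[
\overline W=\frac1J\sum_iW_i,\qquad Y(\x)=\frac1J\sum_iW_i\,f(\x)\phi_i(\x),\qquad v_i^*=\frac{W_i}{J\,\overline W}.
\]
Fix a unit vector $\x$ with $|\w^*\cdot\x|\geq\gamma$, and let $\Phi$ be the standard normal distribution function. By the change of measure,
\[
\E_\ba[Y(\x)]=2\Phi(\sqrt K\,|\w^*\cdot\x|)-1\geq2\Phi(\gamma\sqrt K)-1\geq\Gamma.
\]
The last step uses $2\Phi(\theta)-1\geq\theta/2$ on $[0,1]$, which follows from concavity. Also $\Var_\ba[Y(\x)]\le e^K/J$. Therefore
\[
\E_\ba\E_\x\big[\max\{\Gamma-Y(\x),0\}\big]\le\sqrt{e^K/J}\le\Gamma\eps/80.
\]
By Markov's inequality, $\E_\x[\max\{\Gamma-Y(\x),0\}]\le\Gamma\eps/4$ with probability at least $19/20$. By Chebyshev's inequality, $\overline W\le2$ with probability at least $1-e^K/J\geq19/20$.

Suppose that both events hold, and let $\pr[\x\in E]\geq\eps/2$. Then
\[
\E[\ind\{\x\in E\}Y(\x)]\geq\Gamma\,\pr[\x\in E]-\Gamma\eps/4\geq\frac\Gamma2\,\pr[\x\in E].
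\]
Dividing by $\overline W\le2$ proves the lemma.\qed

\subsection{Proof of Claim~\ref{clm:embed}}

Let $R=\lceil\sqrt{2k}\rceil$, so that $2k\le R^2\le4k$. Take distinct standard basis vectors $\be_{\ell,a,i}$, for $(\ell,a,i)\in[M]\times[k]\times[B]$, and $\be'_1,\dots,\be'_{R^2-k}$. This uses at most $MkB+3k\le1/\gamma^2\le d$ coordinates. Define
\[
\x(\ell,u)=\frac1R\Big(\sum_{a=1}^k\sigma_a\be_{\ell,a,i_a}+\sum_{i=1}^{R^2-k}\be'_i\Big),\qquad
\w=\sum_{\ell,a,i}s^\ell_{a,i}\,\be_{\ell,a,i}-\sum_{i=1}^{k-1}\be'_i.
\]
The map $\x$ is injective, and its values are rational unit vectors. With $z=z_{s^\ell}(u)$, we have
\[
R\;\w\cdot\x(\ell,u)=\sum_{a=1}^kz_a-(k-1).
\]
The right-hand side equals $1$ if $z=\mathbf 1$, and is at most $-1$ otherwise. Since $\|\w\|_2^2\le2MkB$, the unit vector $\w^*=\w/\|\w\|_2$ has margin at least $1/(R\sqrt{2MkB})\geq1/(3k\sqrt{MB})\geq\gamma$.\qed

\section{Lower Bound for Low-Degree Polynomial Testing}\label{app:lowdeg}

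As in~\cite{DDKWZ23a}, the low-degree bound concerns a testing problem that reduces to learning. We use the samplewise degree of~\cite{BBHLS21}. A \emph{degree-$D$ test} on $N$ samples is a sum $\Psi$ of real functions, each of which depends arbitrarily on at most $D$ of the samples. Every polynomial of total degree at most $D$ has this form. For the problem of Definition~\ref{def:hc}, the \emph{normalized advantage} of a nonconstant test is
\[
\frac{\big|\E_s\E_{P_s^{\otimes N}}[\Psi]-\E_{P_0^{\otimes N}}[\Psi]\big|}{\sqrt{\Var_{P_0^{\otimes N}}[\Psi]}}.
\]

\begin{theorem}\label{thm:lowdeg}
For each $\eta\in(0,1/2)$ there is $c_\eta>0$ for which the following holds. Let $\eps\le c_\eta$ and $L=\log_2(1/\eps)$, and let $D$ be an integer with $1\le D\le1/(9\gamma^2L^3)$. Suppose that a learner in dimension $\lceil1/\gamma^2\rceil$ uses
\[
n\le\frac{c_\eta}{\gamma^2\eps^2DL^3}
\]
samples. Then there are $k,B,N$ such that:
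\begin{enumerate}
\item with polynomial overhead, the learner yields an $N$-sample tester for $\mathrm{HC}(k,B)$ that accepts with probability at least $1/2$ in the planted case and at most $1/100$ in the null case;
\item every degree-$D$ test for $\mathrm{HC}(k,B)$ on $N$ samples has normalized advantage at most $1/100$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\lfloor\log_2(\beta\eta/(20\eps))\rfloor\le L$, $B=kD$ and $M=\lfloor1/(9k^3D\gamma^2)\rfloor\geq1$. Lemma~\ref{lem:sum} gives the first part, with
\[
N\le C_\eta(18k^3D\gamma^2n+2^k)\le10^{-5}\cdot4^k
\]
when $c_\eta$ is small enough.

For the second part, write $P_s/P_0=1+g_s$, where $g_s(u,y)=\lambda yF_s(u)$ has mean zero under $P_0$. The likelihood ratio of the planted case to the null case is
\[
\sum_{I\subseteq[N]}\E_s\prod_{i\in I}g_s(u^{(i)},y^{(i)}).
\]
Under $P_0^{\otimes N}$, the terms of this sum are orthogonal to one another. Those with $|I|>D$ are orthogonal to every degree-$D$ test. By the Cauchy--Schwarz inequality, the squared normalized advantage is at most
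\[
\sum_{l=1}^D\binom Nl\,\E_{s,s'}\big[\E_{P_0}[g_sg_{s'}]^l\big],
\]
where $s$ and $s'$ are independent uniform secrets.

Let $\rho_a=\frac1B\sum_{i}s_{a,i}s'_{a,i}$. A uniform literal in position $a$ is true under both secrets with probability $(1+\rho_a)/4$. Hence
\[
0\le\E_{P_0}[g_sg_{s'}]=\lambda^24^{-k}\prod_{a=1}^k(1+\rho_a)\le4^{-k}\exp\Big(\sum_a\rho_a\Big).
\]
The variable $B\sum_a\rho_a$ is a sum of $kB$ independent uniform signs. So for $l\le D$,
\[
\E\Big[\exp\Big(l\sum_a\rho_a\Big)\Big]\le\exp\Big(\frac{l^2k}{2B}\Big)\le e^{l/2}\le2^l.
\]
The squared normalized advantage is therefore at most $\sum_{l\geq1}(2N4^{-k})^l/l!=\exp(2N4^{-k})-1\le10^{-4}$.
\end{proof}

\end{document}
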